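# The optimal order of bias correction in K-fold cross-validation of smooth M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** The corrections of Burman and Fushiki remove the $N^{-1}$ term from the bias of K-fold cross-validation, but in general leave a term of order $N^{-2}$. We determine how far the correction can be taken when $K$ and the fold proportions are fixed and the data are used only through the average loss function of each fold. For independent, identically distributed data and M-estimators satisfying smoothness, moment and consistency conditions, the bias can be reduced to $O(N^{-d})$ with coefficients that depend only on the proportions. Here $d$ is an algebraic invariant of the proportions. In a Poisson working model we show that no estimate of this kind has uniformly smaller order, and we find the exact minimax constant. Equal folds have $d=K$, and $K$ fits attain this order. Unequal folds always have a larger $d$, and the ratios $1:2:\cdots:2^{K-1}$ give $d=2^K-1$.

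**Keywords** Bias correction · K-fold cross-validation · Minimax bias · Prediction error · Weighted power sums

## 1 Introduction

K-fold cross-validation assesses models trained on fewer than the $N$ available observations. In regular problems with $K$ fixed, this causes a bias of order $N^{-1}$. Burman (1989) removed that term. Fushiki (2011, Theorem 1), extending Yanagihara et al. (2006), gave two other corrections with bias $o(N^{-1})$, whose tuning constants depend on $K$ alone. Burman's correction can be viewed as a rescaling of the gap between test and training error (Arlot 2008), and Huang (2026) used such a rescaling for classifiers with cube-root asymptotics. Each of these methods removes one term of the bias.

Higher orders are available at greater cost. Yanagihara and Fujisawa (2012) obtained bias $O(N^{-2k})$ by combining the leave-one-out through leave-$k$-out criteria, which involve of the order of $N^k$ fits. One can also apply the generalized jackknife (Schucany et al. 1971; see also Jiao and Han 2020) to hold-out errors. The $K-1$ training sizes offered by equal folds then give $O(N^{-(K-1)})$. These results do not say what the best order is for a given set of folds.

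We answer this question for smooth M-estimators and every fixed choice of fold proportions. We construct a correction with bias $O(N^{-d})$ whose coefficients, like Fushiki's, are free of the loss and the distribution. We then prove a matching worst-case lower bound for all functions of the fold losses, linear or not, whatever the number of fits. The exponent $d$ is smallest for equal folds, and arbitrarily small departures from equality can raise it from $K$ to at least $2^K-1$.

Section 2 sets out the class of estimates. Section 3 states the upper and lower bounds, and Sect. 4 works through three examples. Limitations are discussed in Sect. 5. The regularity conditions and the proofs are in the Appendix.

## 2 Problem formulation

Let $z_1,\ldots,z_N$ be independent with distribution $F$, and let $F_N$ be their empirical distribution. For a loss $\Psi(z;\theta)$ on an open set $\Theta\subset\mathbb R^q$, let $\hat\theta(G)$ be a measurable choice of minimizer of $\int\Psi(z;\theta)\,\mathrm dG(z)$. With $\hat\theta=\hat\theta(F_N)$, the prediction error and the training error are

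$$s_N=\int\Psi(z;\hat\theta)\,\mathrm dF(z),\qquad \mathrm{TR}_N=\int\Psi(z;\hat\theta)\,\mathrm dF_N(z).$$

The sample is divided, independently of the data, into $K\ge2$ folds of sizes $p_1N,\ldots,p_KN$. The vector $p$ of positive rational proportions is fixed, and $N\to\infty$ through values for which these sizes are integers. Let $F^{(\alpha)}$ be the empirical distribution of fold $\alpha$, and put

$$L_\alpha(\theta)=\int\Psi(z;\theta)\,\mathrm dF^{(\alpha)}(z).$$

We call an estimate *fold-based* if it is a measurable function of the $K$ functions $L_1,\ldots,L_K$. Such an estimate may use any number of weighted fits

$$\hat\theta_w=\hat\theta\Big(\sum_\alpha p_\alpha w_\alpha F^{(\alpha)}\Big),\qquad w\in W=\Big\{w\in[0,\infty)^K:\sum_\alpha p_\alpha w_\alpha=1\Big\},$$

where ties are broken by a rule that depends only on the function being minimized. The vector $\mathbf 1=(1,\ldots,1)$ gives $\hat\theta$.

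Let $w(\alpha,\lambda)\in W$ be proportional to the vector with $\lambda$ in position $\alpha$ and 1 elsewhere. Ordinary cross-validation is $\mathrm{CV}=\sum_\alpha p_\alpha L_\alpha(\hat\theta_{w(\alpha,0)})$. Burman's estimate and Fushiki's two estimates for equal folds are

$$\mathrm{CV}^{\mathrm B}=\mathrm{CV}+\mathrm{TR}_N-\sum_{\alpha,\beta}p_\alpha p_\beta L_\beta(\hat\theta_{w(\alpha,0)}),$$

$$\mathrm{CV}^{\mathrm M}=\frac{(2K-2)\mathrm{CV}+\mathrm{TR}_N}{2K-1},\qquad \mathrm{CV}^{\mathrm E}=\frac1K\sum_\alpha L_\alpha(\hat\theta_{w(\alpha,\lambda^{\mathrm E})}),$$

where $\lambda^{\mathrm E}=(K-1)\{(1-K^{-2})^{-1/2}-1\}$. All of them are fold-based. We ask how small the bias $\mathrm E(T-s_N)$ of a fold-based estimate $T$ can be.

## 3 Optimal bias correction of K-fold cross-validation

For $x\in\mathbb R^K$, define the weighted power sums

$$P_j(x)=\sum_{\alpha=1}^Kp_\alpha x_\alpha^j,\qquad j\ge1.$$

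Let $\mathcal A$ be the real algebra generated by 1 and the $P_j$, and let $\mathcal A_j$ be its homogeneous part of degree $j$. We define $d=d(p)$ as the least $n\ge1$ for which there exist $a_j\in\mathcal A_j$ such that

$$x_\alpha^n+a_1(x)x_\alpha^{n-1}+\cdots+a_n(x)=0\quad\text{for all }x\in\mathbb R^K,\ \alpha=1,\ldots,K.\tag{1}$$

For each $n$ this is a finite system of linear equations, so $d$ can be computed. Let $D=D(p)$ be the number of distinct sums $\sum_{\alpha\in S}p_\alpha$ over nonempty sets $S$ of folds.

The algebra $\mathcal A$ and identities of type (1) have been studied by Brookner et al. (2016), Spink and Tseng (2019) and Berele (2025). We need only the following facts, for which we claim no novelty.

**Proposition 1** *We have $K\le D\le d<\infty$. If $n$ is a positive integer and every $np_\alpha$ is an integer, then $d\le n$. In particular:*

1. *$d=K$ for equal folds, and $d>K$ otherwise;*
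2. *$d=2^K-1$ if $p_\alpha\propto2^{\alpha-1}$;*
3. *$d\ge2^K-1$ if $p_\alpha\propto m+2^{\alpha-1}$ for an integer $m\ge2^K$.*

We consider two estimates. The first has the form

$$\mathrm{CV}^{\mathrm O}=\mathrm{TR}_N+\sum_l c_l\{L_{\alpha_l}(\hat\theta_{w^l})-L_{\alpha_l}(\hat\theta)\},\tag{2}$$

where the sum is finite, $c_l\in\mathbb R$ and $w^l\in W$.

The second is explicit and needs only unweighted fits. Let $\rho_1<\cdots<\rho_D=1$ be the distinct subset sums. For each $j<D$, choose a union of folds of size $\rho_jN$. Let $F_j^{\rm in}$ and $F_j^{\rm out}$ be the empirical distributions of this union and of its complement. Define

$$\Delta_j=\int\{\Psi(z;\hat\theta(F_j^{\rm in}))-\Psi(z;\hat\theta)\}\,\mathrm d(F_j^{\rm out}-F_j^{\rm in})(z),$$

$$\mathrm{CV}^{\mathrm R}=\mathrm{TR}_N+\sum_{j=1}^{D-1}\lambda_j\Delta_j,\qquad \lambda_j=\rho_j\prod_{i<D,\ i\ne j}\frac{1-\rho_i^{-1}}{\rho_j^{-1}-\rho_i^{-1}}.\tag{3}$$

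This applies the classical jackknife extrapolation to the optimism $\omega(n)=\mathrm E(s_n-\mathrm{TR}_n)$. It uses $D$ fits, including $\hat\theta$.

**Theorem 1** *Fix $K\ge2$ and $p$. Conditions* (A.1)–(A.3) *are the smoothness, moment and consistency conditions of order $r$ given in the Appendix.*

1. *The triples $(c_l,\alpha_l,w^l)$ in* (2) *can be chosen, depending only on $p$, so that whenever* (A.1)–(A.3) *hold with $r=d$,*
$$\mathrm E(\mathrm{CV}^{\mathrm O}-s_N)=b_dN^{-d}+O(N^{-d-1/2}).$$
*The constant $b_d$ depends only on $F$, $\Psi$ and $d$.*

2. *If* (A.1)–(A.3) *hold with $r=D$, then*
$$\mathrm E(\mathrm{CV}^{\mathrm R}-s_N)=(-1)^D\gamma_DN^{-D}+O(N^{-D-1/2}),$$
*where $\gamma_k$ is the coefficient of $N^{-k}$ in the expansion of $\omega(N)$.*

3. *Under the respective conditions, $\mathrm E(T-\mathrm{TR}_N)^2=O(N^{-2})$ for $T=\mathrm{CV}^{\mathrm O}$ and $T=\mathrm{CV}^{\mathrm R}$.*

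For equal folds, $D=d=K$ and

$$\lambda_j=(-1)^{K-1-j}\binom Kj\Big(\frac jK\Big)^K.\tag{4}$$

Thus the $o(N^{-1})$ of Fushiki's theorem becomes $O(N^{-K})$ with no increase in the number of fits. For $K=5$,

$$\mathrm{CV}^{\mathrm R}=\mathrm{TR}_N+\frac{-\Delta_1+64\Delta_2-486\Delta_3+1024\Delta_4}{625}.$$

The proof of part 3 also applies to $\mathrm{CV}$. The new estimates therefore have the same root mean squared error as $\mathrm{CV}$ up to $O(N^{-1})$.

Our conditions ask for more derivatives and moments than Fushiki's, but $\mathrm{CV}^{\mathrm R}$ keeps his guarantee without them. By symmetry, $\mathrm E\Psi(z_i;\hat\theta)$ does not depend on $i\in\{1,\ldots,N\}$, so $\mathrm E\Delta_j=\omega(\rho_jN)$. Whenever the expectations exist, we obtain the exact identity

$$\mathrm E(\mathrm{CV}^{\mathrm R}-s_N)=\sum_{j<D}\lambda_j\omega(\rho_jN)-\omega(N).\tag{5}$$

Since $\sum_j\lambda_j/\rho_j=1$, this is $o(N^{-1})$ as soon as $\omega(n)=\gamma_1/n+o(1/n)$. That is the expansion used in the appendix of Fushiki (2011).

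We next show that $d$ cannot be improved. Let $z=(z^1,\ldots,z^q)$ be a vector of counts, and take the Poisson loss

$$\Psi(z;\theta)=\frac1q\sum_{k=1}^q(e^{\theta_k}-\theta_kz^k),\qquad\theta\in\mathbb R^q.\tag{6}$$

Suppose that the coordinates are independent and that each has the form $1+\sum_{j=1}^{d+1}jY_j$, where the $Y_j$ are independent Poisson variables with means $\nu_j>0$. The means may differ between coordinates. The first $d+1$ cumulants of a coordinate are

$$\kappa_1=1+\sum_jj\nu_j,\qquad \kappa_i=\sum_jj^i\nu_j\quad(2\le i\le d+1).$$

By the Vandermonde determinant, $\kappa$ determines $\nu$ and ranges over an open set. Fix a box $\mathcal R=\prod_i[\kappa_i^-,\kappa_i^+]$ in this set, with $\kappa_i^-<\kappa_i^+$. Let $\mathcal F_q$ consist of the distributions above whose $q$ cumulant vectors all lie in $\mathcal R$. For fixed $q$, they satisfy (A.1)–(A.3) for every $r$.

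**Theorem 2** *Fix $K\ge2$ and $p$, consider the loss* (6), *and put*

$$c^*=\frac{\kappa_{d+1}^+-\kappa_{d+1}^-}{2d\,(\kappa_1^-)^d}.$$

*Let $T$ range over all fold-based estimates that are integrable under every $F\in\mathcal F_q$.*

1. *For every sequence $q=q_N\ge1$, including $q=1$,*
$$\lim_{N\to\infty}N^d\inf_T\sup_{F\in\mathcal F_q}|\mathrm E(T-s_N)|=c^*.$$

2. *If $q_N/N^{2d-1}\to\infty$, then*
$$\lim_{N\to\infty}N^d\inf_T\sup_{F\in\mathcal F_q}\{\mathrm E(T-s_N)^2\}^{1/2}=c^*.$$

Part 1 places no restriction on the variance of $T$, and $T$ may be tailored to $N$, to the loss and to $\mathcal R$. Part 2 shows that, with enough coordinates, the same limit governs the whole estimation error.

## 4 Examples

*Example 1* (Linear regression) Consider least squares without an intercept in a correctly specified model, with $q$ centred, nondegenerate Gaussian covariates and independent errors of variance 1. For $n>q+1$, the standard formulas are $\mathrm Es_n=1+q/(n-q-1)$ and $\mathrm E\,\mathrm{TR}_n=1-q/n$.

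Apply (5) and the Lagrange remainder formula for the function $v\mapsto\{1-(q+1)v/N\}^{-1}$. For $\rho_1N>q+1$ this gives

$$\mathrm E(\mathrm{CV}^{\mathrm R}-s_N)=\frac{(-1)^Dq}{N-q-1}\prod_{j<D}\frac{(q+1)(1-\rho_j)}{\rho_jN-q-1}.$$

Table 1 evaluates the exact biases at one of the sizes used in Fushiki's regression experiment.

**Table 1** Bias for $N=2000$, $q=250$ and five equal folds

| $\mathrm{CV}$ | $\mathrm{CV}^{\mathrm M}$ | $\mathrm{CV}^{\mathrm B}$ | $\mathrm{CV}^{\mathrm R}$ |
|---|---|---|---|
| 0.0424 | 0.0079 | 0.0053 | −0.0002 |

*Example 2* (Earlier corrections) Take (6) with $q=1$ and equal folds. In the notation of Lemma 1 in the Appendix,

$$G_2=\frac{\kappa_3}{\kappa_1^2}\Big(\frac{u^2}2-\frac{y_3}3\Big)+\text{terms depending on $F$ only through }\kappa_1,\kappa_2.$$

The coefficients of $\kappa_3/(\kappa_1N)^2$ in the biases of $\mathrm{CV}^{\mathrm B}$, $\mathrm{CV}^{\mathrm M}$ and $\mathrm{CV}^{\mathrm E}$ are therefore

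$$-\frac1{2(K-1)},\qquad\frac1{2(2K-1)}-\frac2{3(K-1)},\qquad\frac{u^2}2-\frac{P_3(w)-1}3.$$

In the last expression, $w=w(\alpha,\lambda^{\mathrm E})$ and $u=w_\alpha=K-\sqrt{K^2-1}\in(0,1)$. Since $P_3(w)\ge P_2(w)=1+2u$, all three coefficients are negative. For generic $\kappa_3$, these corrections thus have bias of exact order $N^{-2}$. They attain the optimal order only when $K=2$.

*Example 3* (A design with $d>D$) Let $p=(1,3,4)/8$, so that $D=6$. Suppose that (1) holds with $n=6$. Multiplying by $p_\alpha x_\alpha$ and summing shows that, on the plane $P_1=0$, the polynomial $P_7$ is a linear combination of $P_5P_2$, $P_4P_3$ and $P_3P_2^2$.

At $x=(v+3,v-1,-v)$, the coefficients of $v^5,\ldots,v^2$ in these four polynomials are proportional to

$$(3,10,35,60),\quad(1,2,5,5),\quad(3,2,27,54),\quad(3,2,9,6).$$

These vectors are linearly independent, so $d\ge7$. Here the weighted estimate (2) attains a higher order than (3).

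## 5 Discussion

For smooth M-estimators, the best order of bias that a fold-based estimate can guarantee is $N^{-d(p)}$. With equal folds, the obstruction is related to the classical fact that a cumulant of order $K+1$ has no unbiased estimate based on $K$ observations (Halmos 1946). Theorem 2 quantifies such an obstruction for sums of many observations and extends it to unequal folds.

The lower bound is a worst-case statement. Particular losses can permit a smaller bias: for the sample mean under squared loss, (5) is zero. The bound also does not apply to methods that split the folds further, such as leave-$k$-out cross-validation.

Higher order has a price in finite samples. The estimate (3) includes a fit on the smallest fold, and its coefficients can be large. For five folds in the ratios $1:2:4:8:16$, they are given by (4) with 31 in place of $K$, and some exceed 900 in absolute value. The constant in part 3 of Theorem 1 may then be large, so we do not claim that unequal folds are preferable at moderate $N$.

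We have not determined whether $2^K-1$ is the largest value of $d(p)$ for a given $K$. By Theorems 1 and 2 this is now a purely algebraic question, related to Remark 2.7 of Brookner et al. (2016).

## Appendix: Proofs

Let $z_0$ be a further independent observation from $F$, and let $\theta_0\in\Theta$ minimize $\int\Psi(z;\theta)\,\mathrm dF(z)$. Derivatives of $\Psi$ are taken in $\theta$. The conditions of order $r\ge1$ are as follows.

**(A.1)** On a ball around $\theta_0$, the function $\Psi(z;\cdot)$ is $2r+2$ times continuously differentiable. There it and its derivatives up to that order are bounded in absolute value by a function $M(z)$ with finite moments of all orders.

**(A.2)** The matrix $J=\mathrm E\Psi''(z;\theta_0)$ is nonsingular.

**(A.3)** For $w=\mathbf 1$ and each $w$ used by the estimate, $\Pr(\|\hat\theta_w-\theta_0\|>\epsilon)=O(N^{-l})$ for all $\epsilon,l>0$, and $\max_{0\le i\le N}\mathrm E\Psi(z_i;\hat\theta_w)^4=O(1)$.

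The first requirement in (A.3) follows by Markov's inequality from a moment condition such as Fushiki's (C.6). Below, $C$ denotes constants that do not depend on $N$.

### A.1 Proof of Proposition 1

If no nonempty subset of the $p_\alpha$ sums to zero, then $\mathbb C[x_1,\ldots,x_K]$ is a finitely generated module over $\mathbb C[P_1,\ldots,P_K]$ (Brookner et al. 2016, Proposition 2.6). Each $x_\alpha$ is therefore a root of a monic polynomial over the latter ring. Multiply these $K$ polynomials, and let $n$ be the degree of the product. Taking real parts and homogeneous parts of degree $n$ gives (1), so $d<\infty$.

Now take (1) with $n=d$. Each $a_j$ can be written as a polynomial in $P_1,\ldots,P_j$ of degree at most $j$ with no constant term. Replace $x_\alpha$ by 1 and every $P_i$ by a variable $\rho$. The result is a polynomial in $\rho$ of degree at most $d$ with constant term 1. Choosing $x$ to be the indicator of $S$, with $\alpha\in S$, shows that it vanishes at $\sum_{\beta\in S}p_\beta$. Hence $D\le d$.

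If all $np_\beta$ are integers, then $\prod_\beta(u-x_\beta)^{np_\beta}$ is monic of degree $n$ in $u$ and vanishes at every $x_\alpha$. By Newton's identities, its coefficients are polynomials in $nP_1,nP_2,\ldots$. Hence $d\le n$.

Order the proportions so that $p_1\le\cdots\le p_K$. Their partial sums give $D\ge K$. If $p_1<p_K$, the subset sum $1-p_1$ lies strictly between the last two partial sums, so $D>K$. Together with the bound for $n=K$, this proves item 1. In items 2 and 3, all subset sums are distinct by uniqueness of binary expansions. The upper bound in item 2 follows with $n=2^K-1$. ∎

### A.2 Two lemmas

Introduce variables $u,y_2,y_3,\ldots$, and define the *order* of a monomial $u^ky_{b_1}\cdots y_{b_s}$ as $k+\sum_i(b_i-1)$. There are finitely many monomials of each order. For a polynomial $G$, write

$$G(u;w)=G(u,P_2(w),P_3(w),\ldots).$$

Given $w$, put $u_i=w_\alpha$ when $z_i$ belongs to fold $\alpha$, and put $u_0=0$.

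**Lemma 1** *Under* (A.1)–(A.3) *there are polynomials $G_0,\ldots,G_r$, depending only on $F$ and $\Psi$, such that $G_j$ contains only monomials of order $j$ and*

$$\mathrm E\Psi(z_i;\hat\theta_w)=\sum_{j=0}^rN^{-j}G_j(u_i;w)+O(N^{-r-1/2}),\qquad0\le i\le N.\tag{7}$$

*Moreover, $\mathrm E\{L_\alpha(\hat\theta_w)-L_\alpha(\theta_0)\}^2=O(N^{-2})$ for every $\alpha$.*

*Proof* Let $\xi(z)$ collect the centred derivative arrays

$$\xi^{(k)}(z)=\Psi^{(k)}(z;\theta_0)-\mathrm E\Psi^{(k)}(z;\theta_0),\qquad1\le k\le2r+1.$$

Put $\bar\xi=N^{-1}\sum_iu_i\xi(z_i)$, $\bar M=N^{-1}\sum_iu_iM(z_i)$ and $\hat\delta=\hat\theta_w-\theta_0$. The $u_i$ are bounded, so the Marcinkiewicz–Zygmund inequality shows that $\bar\xi$ and $\bar M-\mathrm EM$ are $O(N^{-1/2})$ in every $L^l$. With (A.3), it follows that for any fixed $\epsilon>0$ the event

$$\Omega=\{\|\hat\delta\|\le\epsilon,\ \|\bar\xi\|\le\epsilon,\ \bar M\le\mathrm EM+1\}$$

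satisfies $\Pr(\Omega^c)=O(N^{-l})$ for every $l$.

Consider the polynomial map

$$H(\delta,\xi)=\sum_{k=0}^{2r}\frac1{k!}\{\mathrm E\Psi^{(k+1)}(z;\theta_0)+\xi^{(k+1)}\}[\delta^{\otimes k}].$$

We have $H(0,0)=0$ and $\partial_\delta H(0,0)=J$. The implicit function theorem gives a smooth function $\delta(\xi)$ near 0 with $\delta(0)=0$ and $H(\delta(\xi),\xi)=0$. Since $J$ is invertible, we also have $\|\delta-\delta'\|\le C\|H(\delta,\xi)-H(\delta',\xi)\|$ for all small $\delta,\delta',\xi$.

On $\Omega$, the gradient of the weighted loss vanishes at $\hat\theta_w$. Taylor's theorem then gives $\|H(\hat\delta,\bar\xi)\|\le C\|\hat\delta\|^{2r+1}$. For small $\epsilon$ it follows that

$$\|\hat\delta-\delta(\bar\xi)\|\le C\|\hat\delta\|^{2r+1}\le\tfrac12\|\hat\delta\|.$$

Hence $\|\hat\delta\|\le C\|\bar\xi\|$ and $\|\hat\delta-\delta(\bar\xi)\|\le C\|\bar\xi\|^{2r+1}$. Expanding $\xi\mapsto\Psi(z;\theta_0+\delta(\xi))$, we obtain on $\Omega$

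$$\Big|\Psi(z;\hat\theta_w)-\sum_{k=0}^{2r}\phi_k(z)[\bar\xi^{\otimes k}]\Big|\le CM(z)\|\bar\xi\|^{2r+1},\tag{8}$$

where the arrays $\phi_k(z)$ are bounded by $CM(z)$ and do not depend on $w$ or $p$.

Take $z=z_i$. The right side of (8) has expectation $O(N^{-r-1/2})$. Both terms on the left are bounded in $L^2$, so $\Omega^c$ contributes $O(N^{-l})$ to their expectations for every $l$.

It remains to compute $\mathrm E\{\phi(z_i)\bar\xi_{e_1}\cdots\bar\xi_{e_k}\}$ for an entry $\phi$ of $\phi_k$. Write it as a sum, over set partitions of the $k+1$ factors, of products of joint cumulants. By multilinearity and independence, the blocks contribute as follows.

- The block containing $\phi(z_i)$ and $h\ge0$ other factors contributes $(u_i/N)^h$ times a cumulant under $F$.
- Any other block, of size $b$, contributes $N^{-b}\sum_ju_j^b=N^{1-b}P_b(w)$ times a cumulant under $F$. This cumulant is zero if $b=1$.

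Each nonzero term is thus a constant times $N^{-j}$ times a monomial of order $j$. Collecting the terms with $j\le r$ proves (7). We record that $u^k$ can arise in $G_k$ only from $\phi_k$ and the partition with a single block.

Finally, on $\Omega$,

$$|L_\alpha(\hat\theta_w)-L_\alpha(\theta_0)|\le C\|L_\alpha'(\theta_0)\|\,\|\bar\xi\|+C\|\bar\xi\|^2\int M\,\mathrm dF^{(\alpha)}.$$

This is $O(N^{-1})$ in $L^2$, because $L_\alpha'(\theta_0)$ is a centred average. The fourth moments in (A.3) and the Cauchy–Schwarz inequality control the contribution of $\Omega^c$. ∎

**Lemma 2** *There are finitely many triples $(c_l,\alpha_l,w^l)$, depending only on $p$, such that for every monomial $G$ of order at most $d$,*

$$\sum_lc_lG(w^l_{\alpha_l};w^l)-G(0;\mathbf 1)=\begin{cases}(-1)^{d+1},&G=u^d,\\0,&\text{otherwise.}\end{cases}\tag{9}$$

*Proof* Write $x=w-\mathbf 1$. Let $\mathcal M$ be the space of functions on $\{1,\ldots,K\}\times W$ of the form

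$$f(\alpha,w)=\sum_{k=0}^{d-1}g_k(x)x_\alpha^k,\qquad g_k\in\mathcal A.$$

We claim that $\ell(f)=\sum_k(-1)^kg_k(0)$ is a well-defined linear functional on $\mathcal M$.

Suppose that $f=0$ but $g_n(0)\ne0$ for some $n<d$. The set $W-\mathbf 1$ contains a neighbourhood of 0 in the hyperplane $P_1(x)=0$, so the polynomial identity $f=0$ holds on that whole hyperplane. Its homogeneous part of degree $n$ is

$$g_n(0)x_\alpha^n+\sum_{k<n}g_{k,n-k}(x)x_\alpha^k=0,\qquad g_{k,j}\in\mathcal A_j.$$

This is impossible for $n=0$. For $n\ge1$, take an arbitrary $x\in\mathbb R^K$ and substitute $x-P_1(x)\mathbf 1$. The binomial theorem gives $P_j(x-P_1(x)\mathbf 1)\in\mathcal A_j$. After division by $g_n(0)$ we obtain an identity (1) of degree $n<d$, contrary to the definition of $d$. This proves the claim.

To a monomial $G$ associate the function $f_G(\alpha,w)=G(1+x_\alpha;\mathbf 1+x)$. Each $P_b(\mathbf 1+x)$ belongs to $\mathcal A$. If $G$ has degree less than $d$ in $u$, it follows that $f_G\in\mathcal M$ and $\ell(f_G)=G(0;\mathbf 1)$.

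The only remaining monomial of order at most $d$ is $u^d$. By (1), $x_\alpha^d\in\mathcal M$, and $\ell(x_\alpha^d)=0$ because every $a_j(0)=0$. Therefore

$$\ell\{(1+x_\alpha)^d\}=\ell\{(1+x_\alpha)^d-x_\alpha^d\}=(-1)^{d+1}.$$

The functions $f_G$ with $G$ of order at most $d$ span a finite-dimensional space. Point evaluations span its dual, since a function annihilated by all of them is zero. Writing $\ell$ on this space as a finite combination of point evaluations gives (9). ∎

### A.3 Proof of Theorem 1

Use the triples of Lemma 2. Taking $G=1$ in (9) gives $\sum_lc_l=1$. By symmetry, $\mathrm EL_\alpha(\hat\theta)=\mathrm E\,\mathrm{TR}_N$ for every $\alpha$. Hence

$$\mathrm E(\mathrm{CV}^{\mathrm O}-s_N)=\sum_lc_l\mathrm EL_{\alpha_l}(\hat\theta_{w^l})-\mathrm E\Psi(z_0;\hat\theta).$$

Equations (7) and (9) prove part 1, with

$$b_d=(-1)^{d+1}\times(\text{coefficient of }u^d\text{ in }G_d).\tag{10}$$

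For part 2, put $\gamma_k=G_k(0;\mathbf 1)-G_k(1;\mathbf 1)$, so that $\gamma_0=0$. A union of folds of proportion $\rho$ corresponds to weights $\rho^{-1}$ on the union and 0 elsewhere. For these weights $P_b(w)=\rho^{1-b}$, and (7) gives

$$\omega(\rho N)=\sum_{k=1}^D\gamma_k(\rho N)^{-k}+O(N^{-D-1/2}).$$

The numbers $\lambda_j/\rho_j$ are the Lagrange basis polynomials for the nodes $\rho_1^{-1},\ldots,\rho_{D-1}^{-1}$, evaluated at 1. Thus $\sum_j\lambda_j\rho_j^{-k}=1$ for $1\le k<D$, while

$$\sum_j\lambda_j\rho_j^{-D}-1=-\prod_{j<D}(1-\rho_j^{-1})=(-1)^D\prod_{j<D}\frac{1-\rho_j}{\rho_j}=(-1)^D.$$

The last equality holds because $\rho\mapsto1-\rho$ permutes $\rho_1,\ldots,\rho_{D-1}$. Substitution in (5) proves part 2.

Each estimate differs from $\mathrm{TR}_N$ by a fixed linear combination of terms $L_\alpha(\hat\theta_w)-L_\alpha(\hat\theta)$. Part 3 follows from the last assertion of Lemma 1. ∎

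### A.4 Proof of Theorem 2

For the loss (6), knowing $L_1,\ldots,L_K$ is equivalent to knowing the sum of each coordinate over each fold.

*Upper bound.* First let $q=1$. Put $\bar z_w=N^{-1}\sum_iu_iz_i$ and $\bar z=\bar z_{\mathbf 1}$. Then $\bar z_w\ge1$, $\hat\theta_w=\log\bar z_w$, and

$$\Psi(z;\hat\theta_w)=\bar z_w-z\log\bar z_w.$$

Every derivative of the logarithm is bounded on $[1,\infty)$, and every moment of $z$ is bounded over $\mathcal R$. Conditions (A.1)–(A.3) follow, with $J=\kappa_1$. Moreover, (8) holds on the whole sample space with $\xi(z)=z-\kappa_1$, so (7) holds uniformly over $\mathcal R$.

Since $d\ge2$, we have $\phi_d(z)=(-1)^dz/(d\kappa_1^d)$. The coefficient of $u^d$ in $G_d$ is therefore $(-1)^d\kappa_{d+1}/(d\kappa_1^d)$, and (10) gives $b_d=-\kappa_{d+1}/(d\kappa_1^d)$.

Let $\kappa^\circ=(\kappa_{d+1}^-+\kappa_{d+1}^+)/2$, and define the fold-based estimate

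$$T^*=\mathrm{CV}^{\mathrm O}+\frac{\kappa^\circ}{d\,(N\bar z)^d}.$$

As $\mathrm E\bar z^{-d}=\kappa_1^{-d}+O(N^{-1/2})$, we have, uniformly over $\mathcal R$,

$$\mathrm E(T^*-s_N)=N^{-d}\{\beta(\kappa)+O(N^{-1/2})\},\qquad\beta(\kappa)=\frac{\kappa^\circ-\kappa_{d+1}}{d\kappa_1^d}.\tag{11}$$

Here $\max_{\mathcal R}|\beta|=c^*$. In addition, $s_N$ and each $L_\alpha(\hat\theta_w)$ differ from $\kappa_1-\kappa_1\log\kappa_1$ by $O(N^{-1/2})$ in $L^2$. Hence $\operatorname{Var}(T^*-s_N)=O(N^{-1})$ uniformly.

For general $q$, let $T^*$ be the average of the $q$ coordinatewise estimates. Its absolute bias is at most $\{c^*+o(1)\}N^{-d}$. By independence, $\operatorname{Var}(T^*-s_N)=O(1/(qN))$, which is $o(N^{-2d})$ under the condition of part 2. This proves both upper bounds.

*A differential equation for the fold sums.* Consider one coordinate. For $n\in\{0,1,\ldots\}^K$, let $f_\kappa(n)$ be the probability that the $K$ fold sums of $z-1$ equal $n$. Its generating function is

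$$\sum_nf_\kappa(n)\prod_\alpha(1+x_\alpha)^{n_\alpha}=\exp\Big\{N\sum_{i=1}^{d+1}t_iP_i(x)\Big\},\qquad t_i=\sum_j\binom ji\nu_j.\tag{12}$$

Each $t_i$ equals $\kappa_i/i!$ plus an affine function of $\kappa_1,\ldots,\kappa_{i-1}$. In particular, $\partial/\partial t_{d+1}=(d+1)!\,\partial/\partial\kappa_{d+1}$.

Multiply (1), with $n=d$, by $p_\alpha x_\alpha$ and sum over $\alpha$. This gives

$$P_{d+1}=-\sum_{j=1}^da_jP_{d+1-j}=Q(P_1,\ldots,P_d),$$

where every monomial of the polynomial $Q$ has at least two factors. Applying $N^{-1}\partial/\partial t_i$ to the right side of (12) multiplies it by $P_i(x)$. That side is therefore annihilated by

$$\mathcal L_N=\frac1{(d+1)!}\Big\{\frac\partial{\partial t_{d+1}}-NQ\Big(\frac1N\frac\partial{\partial t_1},\ldots,\frac1N\frac\partial{\partial t_d}\Big)\Big\}.$$

It is entire in $(t,x)$, so we may extract Taylor coefficients at $x=-\mathbf 1$. We obtain the exact equation

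$$\mathcal L_Nf_\kappa(n)=0\quad\text{for all }n.\tag{13}$$

In the coordinates $\kappa$, the operator $\mathcal L_N-\partial/\partial\kappa_{d+1}$ has bounded order, no zeroth-order term, and constant coefficients of size $O(N^{-1})$.

*Lower bound.* We use the standard method of two priors (see Tsybakov 2009, Chap. 2), with priors constructed from (13).

Fix $\epsilon>0$. Choose a smooth probability density $\varphi$ for $(\kappa_1,\ldots,\kappa_d)$ concentrated near $\kappa_1=\kappa_1^-$. Choose smooth probability densities $\varphi_-$ and $\varphi_+$ for $\kappa_{d+1}$, with disjoint supports near $\kappa_{d+1}^-$ and $\kappa_{d+1}^+$ respectively. All supports are compact and interior to the corresponding ranges. If they are close enough to these boundaries, the function $h=\varphi\cdot(\varphi_--\varphi_+)$ satisfies

$$\int|h|\,\mathrm d\kappa=2,\qquad\int\beta h\,\mathrm d\kappa\ge2c^*-\epsilon.$$

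Since $\varphi_--\varphi_+$ has integral zero, $h=-\partial\chi/\partial\kappa_{d+1}$ for a smooth function $\chi$ with compact support in the interior of $\mathcal R$.

Let $h_N=\mathcal L_N^*\chi$, where $\mathcal L_N^*$ is the formal adjoint. Then $h_N\to h$ uniformly. Integration by parts and (13) give

$$\int h_N\,\mathrm d\kappa=0,\qquad\int f_\kappa(n)h_N(\kappa)\,\mathrm d\kappa=0\quad\text{for all }n.\tag{14}$$

The positive and negative parts of $h_N$ thus have a common mass $Z_N\to1$. Normalize them to probability measures $\Pi_N^+$ and $\Pi_N^-$.

Draw the $q$ cumulant vectors independently from $\Pi_N^\pm$, then draw the data, and write $\mathrm E_\pm$ for the resulting expectations. By (14), the array of fold sums has exactly the same distribution under the two mixtures.

Let $T$ be any estimate allowed in the theorem. The quantity $\mathrm E_F|T|\exp(N\sum\nu)$, with the sum taken over the Poisson means of all coordinates, is finite on $\mathcal F_q$. It is a power series in those means with nonnegative coefficients, so it is nondecreasing in each of them. Hence $\mathrm E_F|T|$ is locally bounded on the interior of $\mathcal R^q$, and $T$ is integrable under both mixtures.

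It follows that $\mathrm E_+(T-T^*)=\mathrm E_-(T-T^*)$. Using (11),

$$\begin{aligned}2\sup_{F\in\mathcal F_q}|\mathrm E(T-s_N)|&\ge\mathrm E_+(T-s_N)-\mathrm E_-(T-s_N)\\&=\mathrm E_+(T^*-s_N)-\mathrm E_-(T^*-s_N)\\&=N^{-d}\Big\{Z_N^{-1}\int\beta h_N\,\mathrm d\kappa+o(1)\Big\}\\&\ge N^{-d}\{2c^*-\epsilon+o(1)\}.\end{aligned}$$

The $o(1)$ terms depend on neither $T$ nor $q$. Letting $N\to\infty$ and then $\epsilon\to0$ proves the lower bound in part 1. The lower bound in part 2 follows because the root mean squared error is at least the absolute bias. ∎
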